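\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\In}{\operatorname{in}}
\newcommand{\Out}{\operatorname{out}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Ent}{\mathrm H}

\title{Frankl-Type Theorems for Cycle Subgraphs\\
and for Truncated Network and Tension Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K\subseteq\mathbb R_+^E$ be a closed convex cone. Ben-Ameur and
Maddaloni showed that the maximizers of a linear function with positive
optimum over $K\cap[0,1]^E$ have a common positive coordinate. We prove
counting versions of this fact, analogous to Frankl's conjecture, for
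families that need not be closed under union. Every graph or digraph
with a cycle has a vertex that lies in at least half of its unions of
vertex-disjoint cycles, counted as edge sets. The constant is sharp. If
each covered vertex contributes a weight factor $\lambda\ge1$, the
fraction becomes $\lambda/(1+\lambda)$. The same method shows that the
vertices common to all maximum-order $2$-regular subgraphs of an
undirected graph form a feedback vertex set, and it gives a sharp
$\frac13$--$\frac23$ theorem for perfect matchings of bipartite graphs.
For a nonzero coordinate projection of a circulation cone, some
coordinate is used by at least $1/20$ of the $0$-$1$ points. For a
nonzero cone of nonnegative tensions whose coordinates form a connected
spanning subgraph, the same holds with the constant $10^{-5}$, and it
can fail with $1/2$. Up to the constant, this last result contains the
central element theorem of Linial and Saks.
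\end{abstract}

\section{Introduction}

We ask when a single element must occur in a fixed proportion of all the
solutions of a combinatorial problem. The solutions considered here are
unions of disjoint cycles, flows and tensions, and we look for
proportions that do not depend on the size of the instance.

Let $K\subseteq\mathbb R_+^E$ be a closed convex cone on a finite set
$E$, and put $P=K\cap[0,1]^E$ and $\mathcal F=K\cap\{0,1\}^E$. Suppose
that $c\in\mathbb R^E$ has a positive maximum over $P$, and let $I$ be
the set of coordinates that are positive at every maximizer. Ben-Ameur
and Maddaloni \cite[Proposition~2.1]{BM} proved that $I$ meets the
support of every $z\in K$ with $c^\top z>0$. They deduced, for example,
that the vertices common to all maximum-order cycle subdigraphs of a
digraph meet every directed cycle.

When $P$ is integral, their theorem is the limiting case of a counting
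problem. Draw $x\in\mathcal F$ with probability proportional to
$\exp(\beta c^\top x)$, and let $p_e$ be the probability that $x_e=1$.
Since $I\ne\emptyset$, we have $\max_ep_e\to1$ as $\beta\to\infty$. What
remains true for finite $\beta$? In particular, is $\max_ep_e$ bounded
below by an absolute constant for the uniform distribution, $\beta=0$?
For arbitrary $0$-$1$ polytopes it is not, as the origin together with
the unit vectors shows.

Questions of this form have a long history. Frankl's conjecture asserts
the bound $1/2$ for union-closed families with a nonempty member
\cite{BS}, and Gilmer \cite{Gil} obtained the first absolute constant.
Linial and Saks \cite{LS} proved that every nonempty poset has an element
lying in a proportion of its ideals that is bounded away from $0$ and
$1$. Kahn and Saks \cite{KS} proved a similar statement for linear
extensions, toward the $\frac13$--$\frac23$ conjecture. The closest
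counting result on cycle subdigraphs that we know is due to Buci\'c,
Devlin, Hendon, Horne and Lund \cite{BDHHL}. It points in the opposite
direction: at most half of the cycle subdigraphs cover all the vertices.

The families studied here are generally not closed under union, since two
cycles through a common vertex cannot be used together. Nor does the
averaging argument of \cite{BM} apply: it produces one better point and
does not count points.

We begin with unions of vertex-disjoint cycles, in graphs and digraphs
simultaneously. A balance identity for systems of one path and several
cycles gives two theorems. The first finds a likely vertex on every cycle
when the vertex weights are large. The second says that if there is a
cycle and all vertex weights $\lambda_v$ are at least one, then some
vertex $v$ is covered with probability at least
$\lambda_v/(1+\lambda_v)$. For unit weights this is Frankl's constant
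$1/2$, and we determine the case of equality.

The first theorem extends the feedback vertex set result of \cite{BM} to
undirected graphs, although the relevant polytope is then not a truncated
cone. The second implies that a bipartite graph with several perfect
matchings has no perfect matching made of strict-majority edges.

We then count the $0$-$1$ points of two classes of cones. For nonzero
coordinate projections of circulation cones we prove
$\max_ep_e\ge1/20$. For nonzero tension cones whose coordinates form a
connected spanning subgraph we prove $\max_ep_e>10^{-5}$, and we show
that $1/2$ can fail. The two classes contain all the applications to
which the level-two collapse theorem is applied in \cite{BM}. We do not
obtain a constant for all integral truncated cones.

Section~\ref{sec:cycles} deals with cycle subgraphs,
Section~\ref{sec:network} with network cones and
Section~\ref{sec:tension} with tension cones. The three sections are
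independent. Applications follow in Section~\ref{sec:appl}, and open
problems in Section~\ref{sec:concl}.

\section{Cycle subgraphs: switching, balance, and majority}
\label{sec:cycles}

Let $G=(V,A)$ be a finite graph or digraph without loops. Parallel edges
are allowed, and two parallel edges of a graph form a cycle. In a
digraph, edges are arcs, and all paths and cycles are directed. A
\emph{cycle subgraph} is a possibly empty union of vertex-disjoint
cycles. Two cycle subgraphs are different if their edge sets are
different.

Each vertex $v$ has a weight $\lambda_v>0$, and the weight of a subgraph
is the product of the weights of its vertices. Let $Z$ be the total
weight of the cycle subgraphs, and draw one with probability proportional
to its weight. Let $p_v<1$ be the probability that it covers $v$, and let
$x_e$ be the probability that it contains $e$. Put
\[
o_v=\frac{p_v}{1-p_v}.
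\]
We write $\delta(w)$ for the set of edges at $w$. In a digraph, $N_w$ and
$L_w$ are the sets of arcs entering and leaving $w$. In a graph,
$N_w=L_w=\delta(w)$. For a vector $\omega$ and a set $S$, we write
$\omega(S)=\sum_{e\in S}\omega_e$.

\subsection{A switching inequality}

Fix distinct vertices $r$ and $w$. Attach to $r$ an extra half-edge
$\sigma$, which enters $r$ in the directed case. A vertex is
\emph{balanced} in $X\subseteq A\cup\{\sigma\}$ if it meets either no
member of $X$ or exactly two. In the directed case, one of the two must
enter it and the other must leave it.

For $Y\subseteq\delta(w)\cup\{\sigma\}$, consider the sets $X$ with
$X\cap(\delta(w)\cup\{\sigma\})=Y$ in which all vertices other than $w$
are balanced. Let $F(Y)$ be the sum, over these sets, of the product of
the weights of the covered vertices other than $w$. In a digraph,
counting degrees in $V\setminus\{w\}$ shows that
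\begin{equation}\label{eq:parity}
F(Y)=0\quad\text{unless exactly half of the members of $Y$ enter $w$.}
\end{equation}
The next lemma is an instance of the classical exchange of alternating
paths between two matchings \cite{HL,JS}.

\begin{lemma}\label{lem:switch}
For distinct $i,j,l\in\delta(w)$,
\[
F(\sigma,i,j,l)F(\emptyset)\le
F(\sigma,i)F(j,l)+F(\sigma,j)F(i,l)+F(\sigma,l)F(i,j).
\]
\end{lemma}

\begin{proof}
We build an edge-weighted auxiliary graph. For each $v\ne w$, take two
adjacent nodes $v',v''$ and a node $(v,e)$ for each
$e\in A\cup\{\sigma\}$ at $v$. For each edge $e=uv$ outside $\delta(w)$,
join $(u,e)$ to $(v,e)$. If $G$ is a graph, join both $v'$ and $v''$ to
all the nodes $(v,e)$, and give weight $\lambda_v/2$ to these edges at
$v'$. If $G$ is a digraph, join $v'$ to the nodes of the entering arcs by
edges of weight $\lambda_v$, and join $v''$ to the nodes of the leaving
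arcs. All other weights are one. Each member of
$\delta(w)\cup\{\sigma\}$ has exactly one node, which we call its
terminal.

Then $F(Y)$ is the total weight of the matchings that cover all
nonterminal nodes and exactly the terminals of $Y$. Indeed, an edge $e$
at $v$ belongs to $X$ when $(v,e)$ is matched to $v'$ or $v''$, and $v$
is uncovered when $v'$ is matched to $v''$.

Take one matching counted by $F(\sigma,i,j,l)$ and one counted by
$F(\emptyset)$. In their symmetric difference, the component of the
terminal of $\sigma$ is a path ending at the terminal of $i$, $j$ or $l$.
Exchanging the two matchings along this path gives a pair counted by the
corresponding term on the right. The product of the weights is preserved.
So is the symmetric difference, which makes the operation injective.
\end{proof}

\subsection{The balance identity}

Fix a root $r$. For $v\in V$ and $e\in L_v$, let $g(v,e)$ be the total
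weight of the subgraphs that avoid the edge $e$ and consist of a path
from $r$ to $v$ and a cycle subgraph vertex-disjoint from it. For $v=r$
the path is the single vertex $r$. Given $\omega\in\mathbb R_+^A$, put
\[
\In(w)=\sum_{e\in N_w}\omega_e\,g(v_e,e),\qquad
\Out(w)=\sum_{e\in L_w}\omega_e\,g(w,e),
\]
where $v_e$ is the end of $e$ other than $w$. Each term
$\omega_eg(v,e)$ occurs once on each side of the identity
\begin{equation}\label{eq:balance}
\sum_{w\in V}\In(w)=\sum_{w\in V}\Out(w).
\end{equation}
At the root we have
\begin{equation}\label{eq:root}
\begin{aligned}
g(r,e)&=\lambda_r(1-p_r)Z &&(e\in L_r),\\
g(v_e,e)&=x_eZ\le p_rZ &&(e\in N_r).
\end{aligned}
\end{equation}
The second equality holds because adding $e$ closes the path into a
cycle.

Now let $w\ne r$. Put $f_j=F(\sigma,j)$ and
$o_{il}=\lambda_wF(i,l)/F(\emptyset)$. With sums taken over unordered
pairs of distinct edges of $\delta(w)$,
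\begin{equation}\label{eq:odds}
\sum_{\{i,l\}}o_{il}=o_w,\qquad
\sum_{\{i,l\}\ni j}o_{il}=\frac{x_j}{1-p_w}.
\end{equation}

\begin{lemma}\label{lem:local}
For $w\ne r$,
\[
\Out(w)=\lambda_w\sum_{j\in N_w}f_j\,\omega(L_w\setminus\{j\}),
\qquad
\In(w)\le\sum_{j\in N_w}f_j\kappa_j,
\]
where
$\kappa_j=\omega_j+\sum_{\{i,l\}\not\ni j}
o_{il}\,\omega(\{i,j,l\}\cap N_w)$.
\end{lemma}

\begin{proof}
The first formula classifies the paths to $w$ by their last edge $j$.

For the second, let $e\in N_w$ and take a subgraph counted by $g(v_e,e)$.
Either it misses $w$, or it passes through $w$ along two edges other than
$e$. Adding $\sigma$ and $e$ makes all vertices other than $w$ balanced.
This is reversible, using \eqref{eq:parity} in the directed case. Hence
\[
g(v_e,e)=f_e+\lambda_w\sum_{\{i,l\}\not\ni e}F(\sigma,e,i,l),
\]
and so
\[
\In(w)=\sum_{j\in N_w}\omega_jf_j+
\lambda_w\sum_{\{i,j,l\}\subseteq\delta(w)}
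\omega(\{i,j,l\}\cap N_w)\,F(\sigma,i,j,l).
\]
By Lemma~\ref{lem:switch},
$\lambda_wF(\sigma,i,j,l)\le f_io_{jl}+f_jo_{il}+f_lo_{ij}$. Now collect
the coefficient of each $f_j$. By \eqref{eq:parity}, $f_j=0$ when
$j\notin N_w$.
\end{proof}

\subsection{Transversals and majorities}

We first let $\omega$ be supported on one cycle.

\begin{theorem}[Transversal theorem]\label{th:trans}
Let $C$ be a cycle of $G$.
\begin{enumerate}
\item[(i)] If $G$ is a digraph, then
$\prod_{v\in V(C)}\lambda_v(1-p_v)<1$.
\item[(ii)] If $G$ is a graph, then $1+2o_v>\lambda_v$ for some
$v\in V(C)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose the root $r$ on $C$.

(i) Let $e$ and $e'$ be the arcs of $C$ entering and leaving $w$. For
$w\ne r$, apply Lemma~\ref{lem:local} with $\omega$ equal to the unit
vector of $e$, and then to that of $e'$. In the first case
$\kappa_j\le1+o_w$ for every $j$. Therefore
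\[
\lambda_w\,g(v_e,e)\le(1+o_w)\,g(w,e').
\]
For $w=r$ this holds strictly, by \eqref{eq:root}. All the values of $g$
involved are positive, since they count initial segments of $C$.
Multiplying around $C$ and using $1+o_w=1/(1-p_w)$ gives the claim.

(ii) Suppose that $1+2o_w\le\lambda_w$ for all $w\in V(C)$, and let
$\omega$ be the incidence vector of $C$. For $w\notin V(C)$ we have
$\In(w)=\Out(w)=0$. Let $w\in V(C)\setminus\{r\}$ and $j\in\delta(w)$.
Then $\kappa_j\le1+2o_w\le\lambda_w$ and
$\omega(L_w\setminus\{j\})\ge1$. Hence $\In(w)\le\Out(w)$. Finally,
$o_r<\lambda_r$, so \eqref{eq:root} gives $\In(r)<\Out(r)$. This
contradicts \eqref{eq:balance}.
\end{proof}

Part (i) has a dual interpretation. Put $c_v=\ln\lambda_v$ and
$u_v=-\ln(1-p_v)$. Then $u\ge0$ and $u(V(C))>c(V(C))$ for every cycle
$C$. Thus, for all weights, the marginals define a feasible upper-bound
multiplier for the cycle cone of \cite[Section~5.2]{BM}.

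Theorem~\ref{th:trans} gives no useful bound for unit weights. For that
case we take $\omega$ to be the vector of edge marginals.

\begin{theorem}[Majority theorem]\label{th:major}
Let $G$ be a graph or digraph containing a cycle, and suppose that
$\lambda_v\ge1$ for all $v\in V$. Then some vertex $v$ satisfies
\[
p_v\ge\frac{\lambda_v}{1+\lambda_v}.
\]
In particular, some vertex lies in at least half of the cycle subgraphs
of $G$. Some vertex lies in more than half of them if and only if two
distinct cycles of $G$ have a common vertex.
\end{theorem}

\begin{proof}
Put $d=2$ for a graph and $d=1$ for a digraph, so that
$x(N_w)=x(L_w)=dp_w$ for every $w$. Take $\omega=x$, and choose the root
$r$ on a cycle.

We claim that $\In(w)\le\Out(w)$ whenever $w\ne r$ and
$o_w\le\lambda_w$. Let $j\in N_w$. By \eqref{eq:odds},
\[
\sum_{\{i,l\}\not\ni j}o_{il}=\frac{p_w-x_j}{1-p_w},
\]
while $x(\{i,j,l\}\cap N_w)\le dp_w$. Since $1\le\lambda_w$ and
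$o_w\le\lambda_w$, we get
\[
\kappa_j\le x_j+d\,o_w(p_w-x_j)
\le\lambda_w\bigl(x_j+d(p_w-x_j)\bigr)
=\lambda_w\,x(L_w\setminus\{j\}).
\]
The claim follows from Lemma~\ref{lem:local}.

At the root, \eqref{eq:root} gives
\begin{equation}\label{eq:rootx}
\In(r)=Z\sum_{e\in N_r}x_e^2\le dZp_r^2,\qquad
\Out(r)=dZp_r\,\lambda_r(1-p_r).
\end{equation}
If $o_v<\lambda_v$ for all $v$, then $\In(r)<\Out(r)$, because $p_r>0$.
Together with the claim, this contradicts \eqref{eq:balance}. Hence
$o_v\ge\lambda_v$ for some $v$.

Now let all weights be one. If the cycles are pairwise vertex-disjoint,
then every $p_v$ is $0$ or $1/2$. Otherwise there is a vertex $r$ such
that more than $d$ edges of $N_r$ lie on cycles. Take it as the root. One
of these edges has $0<x_e<p_r$, so the inequality in \eqref{eq:rootx} is
strict. The assumption that $o_v\le1$ for all $v$ then already
contradicts \eqref{eq:balance}.
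\end{proof}

\begin{remark}
The bound $\lambda_v/(1+\lambda_v)$ remains valid if loops are admitted
as cycles, since a loop at $v$ can be added to any cycle subgraph that
misses $v$. A single loop attains it for every weight.
\end{remark}

\begin{example}
For unit weights, the frequent vertices need not meet every cycle. Start
with a cycle $C$ of length $n$. Join each $v\in V(C)$ by a $2$-cycle to a
new vertex $h_v$, and join $h_v$ by $2$-cycles to $m$ further new
vertices. There are $(m+1)^n$ cycle subgraphs that contain $C$ and
$(m+2)^n$ that do not. Hence $p_v\to1/(m+2)$ as $n\to\infty$, for all
$v\in V(C)$.
\end{example}

\section{Truncated network cones}\label{sec:network}

A \emph{network cone} is the projection of the cone of nonnegative
circulations of a digraph $D'$ onto a subset $E$ of its arcs. Define a
digraph $D$ with vertex set $E$ and with loops allowed. It has the arc
$(e,e')$ if $D'-E$ contains a possibly trivial path from the head of $e$
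to the tail of $e'$. A $0$-$1$ point of the cone lifts to an integral
circulation, which decomposes into cycles. It follows that $\mathcal F$
is the family of \emph{vertex sets} of the cycle subgraphs of $D$.

In this section each such set is counted once, and $p_v$ is the
proportion of the members of $\mathcal F$ that contain $v$. Exchanging
paths is not injective on vertex sets, so Lemma~\ref{lem:switch} must be
replaced. We use the following facts from Br\"and\'en and Huh \cite{BH};
see also \cite{AOV}.
\begin{itemize}
\item The basis generating polynomial of a matroid is Lorentzian.
\item Lorentzian polynomials, the zero polynomial included, are closed
under derivatives in nonnegative directions and under setting variables
to zero.
\item The Hessian of a Lorentzian quadratic has at most one positive
eigenvalue.
\end{itemize}
Comparing solutions with near-solutions, as we do next, is a familiar
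idea in approximate counting \cite{JS}. For recent work on counting
common bases, of which $\mathcal F$ is an instance, see \cite{OAI,CL}.

Let $\mathcal G(u,v)$ be the family of vertex sets spanned by a path from
$u$ to $v$ together with a cycle subgraph vertex-disjoint from it. Put
$\gamma(u,v)=|\mathcal G(u,v)|/|\mathcal F|$, so that
$\gamma(v,v)=1-p_v$. Write $\gamma=\gamma^0_w+\gamma^1_w$, where the two
terms count the sets that avoid $w$ and those that contain it.

\begin{lemma}\label{lem:lor}
For all vertices $r,v,w$ with $v\ne w$,
\begin{align}
\sqrt{(1-p_w)\,\gamma^1_w(r,v)}&\le
\sqrt{p_w\,\gamma^0_w(r,v)}+\sqrt{\gamma(r,w)\,\gamma(w,v)},
\label{eq:lor1}\\
\gamma(v,w)\,\gamma(w,v)&\le p_w(1-p_w).\label{eq:lor2}
\end{align}
\end{lemma}

\begin{proof}
Let $\sum_{1\le i<j\le4}b_{ij}y_iy_j$ be Lorentzian, and let
$s_1,s_2,s_3$ be the square roots of $b_{12}b_{34}$, $b_{13}b_{24}$ and
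$b_{14}b_{23}$. The Hessian has trace zero and at most one positive
eigenvalue, so its determinant is nonpositive. This determinant equals
\[
-(s_1+s_2+s_3)(-s_1+s_2+s_3)(s_1-s_2+s_3)(s_1+s_2-s_3).
\]
Hence $s_1,s_2,s_3$ satisfy the triangle inequalities.

Form the bipartite graph with a tail $a^+$ and a head $a^-$ for each
vertex $a$, and an edge $a^+b^-$ for each arc $(a,b)$. Let $T$ be the set
of heads. Consider the sets $X\cup(T\setminus Y)$, where the set $X$ of
tails can be matched onto $Y\subseteq T$. They are the bases of a
transversal matroid. To \emph{close} a vertex $a$, apply
$\partial_{a^+}+\partial_{a^-}$ to the basis generating polynomial, and
then set these two variables to zero. This keeps exactly the pairs
$(X,Y)$ that use both $a^+$ and $a^-$ or neither, and the result is again
Lorentzian.

Close all vertices except $v$ and $w$, and divide by $|\mathcal F|$. Let
$z_{st}$ be the proportion of the members of $\mathcal F$ with
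$w$-coordinate $s$ and $v$-coordinate $t$. The three products of
complementary coefficients are $\gamma(v,w)\gamma(w,v)$, $z_{11}z_{00}$
and $z_{10}z_{01}$. By the triangle and Cauchy--Schwarz inequalities,
\[
\sqrt{\gamma(v,w)\gamma(w,v)}\le\sqrt{z_{11}z_{00}}+\sqrt{z_{10}z_{01}}
\le\sqrt{p_w(1-p_w)}.
\]
This is \eqref{eq:lor2}.

If $w=r$, then \eqref{eq:lor1} holds with equality. Otherwise, add a new
tail $\sigma$ adjacent only to $r^-$ and a new head $\tau$ adjacent only
to $v^+$. Close all vertices except $w$, and divide by $|\mathcal F|$.
The coefficients of the resulting quadratic are as follows.
\[
\begin{array}{cc|cc|cc}
\tau w^-&\sigma w^+&\tau w^+&\sigma w^-&\sigma\tau&w^+w^-\\ \hline
1-p_w&\gamma^1_w(r,v)&p_w&\gamma^0_w(r,v)&\gamma(r,w)&\gamma(w,v)
\end{array}
\]
The triangle inequality now gives \eqref{eq:lor1}.
\end{proof}

\begin{theorem}[Frequent coordinates of network cones]\label{th:network}
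In every nonzero network cone, some coordinate equals one in at least
$1/20$ of the $0$-$1$ points.
\end{theorem}

\begin{proof}
Suppose that $p_v<1/20$ for all $v$. Then $D$ has no loop, since a loop
at $v$ gives $p_v\ge1/2$. The family $\mathcal F$ is the product of the
families of the strong components, and $D$ has a cycle. We may therefore
assume that $D$ is strongly connected with at least two vertices. Fix a
vertex $r$, put $g(v)=\gamma(r,v)>0$, and let $m$ be the minimum of $g$.

For an in-neighbour $v$ of $r$, we have $g(v)\le p_r<1-p_r=g(r)$. So $r$
is not a minimizer. Suppose that a minimizer $w$ has only one
in-neighbour $v$. Then no member of $\mathcal G(r,v)$ contains $w$, since
$w\ne r$ and no arc leaving $v$ is used. Adding $w$ maps
$\mathcal G(r,v)$ injectively into $\mathcal G(r,w)$, so $v$ is also a
minimizer. By strong connectivity, the set of minimizers is not closed
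under taking in-neighbours. Hence some minimizer $w$ has two distinct
in-neighbours $u$ and $v$.

Let $y\in\{u,v\}$. Extending a path along the arc $(y,w)$ shows that
$\gamma^0_w(r,y)\le m$. Closing a path with the same arc shows that
$\gamma(w,y)\le p_w$. By \eqref{eq:lor1},
\[
\gamma^1_w(r,y)\le\frac{4p_w}{1-p_w}\,m\le\frac4{19}\,m.
\]
As $g(y)\ge m$, it follows that $\gamma^0_w(r,y)\ge\frac{15}{19}m$ and
$g(y)\le\frac{23}{19}m$.

After $w$ is added to their members, the families counted by
$\gamma^0_w(r,u)$ and $\gamma^0_w(r,v)$ both lie in $\mathcal G(r,w)$.
They therefore have at least $\frac{11}{19}m|\mathcal F|$ common members,
each of which contains both $u$ and $v$. By \eqref{eq:lor2} and symmetry,
we may assume that $\gamma(u,v)\le\sqrt{19}/20<0.218$. We also have
$\gamma^1_u(r,v)\ge\frac{11}{19}m$, and hence
$\gamma^0_u(r,v)\le\frac{12}{19}m$. Apply \eqref{eq:lor1} with $u$ in
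place of $w$, and divide by $\sqrt m$:
\[
0.74<\sqrt{\frac{19}{20}\cdot\frac{11}{19}}
\le\sqrt{\frac1{20}\cdot\frac{12}{19}}
+\sqrt{\frac{23}{19}\cdot0.218}<0.70.
\]
This is a contradiction.
\end{proof}

\section{Truncated tension cones}\label{sec:tension}

Let $D=(V,A)$ be a digraph, and let $E\subseteq A$ be such that $(V,E)$
is connected as an undirected graph. Fix $r\in V$. A \emph{potential} is
a vector $f\in\mathbb R^V$ with $f(r)=0$. For $a=(u,v)$, put
$\nabla_af=f(v)-f(u)$. The associated \emph{tension cone} is
\[
K=\{(\nabla_ef)_{e\in E}:\nabla_af\ge0\text{ for all }a\in A\}.
\]
Let $\mathcal P_k$ be the set of potentials with $\nabla f\ge0$ on $A$
and $\nabla f\le k$ on $E$. By connectivity, we may identify $\mathcal F$
with the set of integer points of $\mathcal P_1$.

Each $\mathcal P_k$ is closed under pointwise maxima and minima. If
$f\in\mathcal P_1$ and $0\le t<1$, then $\lfloor f+t\rfloor\in\mathcal F$.
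In particular, $|\mathcal F|\ge2$ when $K\ne\{0\}$. An integer point $f$
of $\mathcal P_3$ equals $\sum_{j=0}^2\lfloor(f+j)/3\rfloor$, so
\begin{equation}\label{eq:idp}
|\mathcal P_3\cap\mathbb Z^V|\le|\mathcal F|^3.
\end{equation}

If all marginals are small, we shall store much of the entropy of sixteen
random points of $\mathcal F$ in two integer points of $\mathcal P_3$,
contradicting \eqref{eq:idp}. We write $\Ent$ for entropy in bits and $h$
for the binary entropy function. The first lemma, and its later use
through the chain rule, adapt Gilmer's argument for unions of sparse
random sets \cite{Gil}.

\begin{lemma}\label{lem:gilmer}
Let $Y_1,\ldots,Y_{16}$ be independent random variables, each supported
on two consecutive integers. Put $\pi_l=\Pr[Y_l\ne0]$ and
\[
M=\bigl(\max(0,Y_1,\ldots,Y_{16}),\ \min(0,Y_1,\ldots,Y_{16})\bigr).
\]
Call $l$ \emph{good} if $\sum_{j\ne l}\pi_j\le1/200$. Then
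$\Ent(M)\ge\frac12\sum_{l\text{ good}}\Ent(Y_l)$.
\end{lemma}

\begin{proof}
When all $Y_j$ with $j\ne l$ vanish, $M$ determines $Y_l$. Conditioning
on these variables gives $\Ent(M)\ge\frac{199}{200}\Ent(Y_l)$ for every
good $l$. This suffices if at most one index is good.

Otherwise $s=\sum_l\pi_l\le1/100$, and we may assume that $s>0$. By
concavity, and since $16\exp(1)<44<100^{0.9}$,
\[
\sum_l\Ent(Y_l)=\sum_lh(\pi_l)\le16\,h(s/16)
\le s\log_2\frac{44}s\le1.9\,s\log_2\frac1s.
\]
The probability that $M\ne(0,0)$ lies between $0.99s$ and $s$. Hence
$\Ent(M)\ge0.99\,s\log_2(1/s)$.
\end{proof}

Let $f$ be uniform on $\mathcal F$, with mean $\bar f$. Let
$r\in R\subseteq V$. Order $V\setminus R$ so that each vertex is joined
by an arc of $E$ to $R$ or to an earlier vertex. For $v\notin R$, let
$h_v$ be the entropy of $f(v)$ conditional on $f|_R$ and on the values at
earlier vertices. Then
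\begin{equation}\label{eq:chain}
\sum_{v\notin R}h_v=\log_2|\mathcal F|-\Ent(f|_R).
\end{equation}

The next lemma removes the fluctuations on $R$ while keeping the
entropies $h_v$. It uses the sequential monotone coupling that appears in
transport proofs of discrete Pr\'ekopa--Leindler inequalities
\cite{GRST}. Let $U=(U_v)_{v\notin R}$ consist of independent uniform
variables on $(0,1)$, and write $U_{<v}$ for those preceding $U_v$.

\begin{lemma}\label{lem:smooth}
There is a random potential $\Xi=\Xi(U)\in\mathcal P_1$, with $\Xi(v)$
depending only on $U_v$ and $U_{<v}$ for $v\notin R$, such that:
\begin{enumerate}
\item[(i)] $\Xi=\bar f$ on $R$, and
$\Ex|\Xi(u)-\Xi(v)|\le\Ex|f(u)-f(v)|$ for all $u,v\in V$;
\item[(ii)] for $v\notin R$ and an independent uniform $t\in[0,1)$, the
law of $\lfloor\Xi(v)+t\rfloor$ given $(t,U_{<v})$ is supported on two
consecutive integers, and
$\Ent(\lfloor\Xi(v)+t\rfloor\mid t,U_{<v})=h_v$.
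\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $f|_R$. For each $\phi$ in its support, we sample
a potential $f^\phi$ from the law of $f$ given $f|_R=\phi$, one vertex at
a time. Given the previous values, $f^\phi(v)$ lies in a set
$\{a^\phi,a^\phi+1\}$, by the choice of the order. Let $\tau^\phi$ be the
conditional probability of the larger value, and put
$f^\phi(v)=a^\phi+\mathbf 1[U_v<\tau^\phi]$. The same $U_v$ is used for
every $\phi$. Define
\[
\Xi=\sum_\phi\mu(\phi)f^\phi.
\]
Then $\Xi\in\mathcal P_1$, and (i) follows from the triangle inequality.

Fix $U_{<v}$. We have $\Xi(v)=a+\Gamma(U_v)$, where $a$ is a constant and
$\Gamma(y)=\mu\{\phi:\tau^\phi>y\}\in[0,1]$. Thus
\[
\lfloor\Xi(v)+t\rfloor=\lfloor a+t\rfloor+\mathbf 1[\Gamma(U_v)\ge s],
\qquad s=1+\lfloor a+t\rfloor-(a+t).
\]
Here $s$ is uniform on $(0,1]$. Cut $(0,1]$ into consecutive intervals of
lengths $\mu(\phi)$, in order of nonincreasing $\tau^\phi$. If $s$ lies
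in the interval of $\phi$, then $\Gamma(U_v)\ge s$ holds exactly when
$U_v<\tau^\phi$. Averaged over $t$, the conditional entropy is therefore
$\sum_\phi\mu(\phi)h(\tau^\phi)$. The mean of this sum over $U_{<v}$ is
$h_v$.
\end{proof}

\begin{theorem}[Frequent coordinates of tension cones]\label{th:tension}
Let $K$ be a nonzero tension cone, with $(V,E)$ connected as above. Then
some coordinate equals one in more than a fraction $10^{-5}$ of the
$0$-$1$ points of $K$.
\end{theorem}

\begin{proof}
Put $\varepsilon=10^{-5}$ and $H=\log_2|\mathcal F|>0$. Suppose that
$p_e=\nabla_e\bar f\le\varepsilon$ for all $e\in E$. Let $\rho$ be the
shortest-path distance in the undirected graph underlying $D$, where each
$a\in A$ has length $\nabla_a\bar f$. Since $\nabla f\ge0$ on $A$, we
have $\Ex|f(u)-f(v)|\le\rho(u,v)$.

\smallskip\noindent\emph{Step 1: a net of small entropy.}
Start with $R=\{r\}$. As long as some vertex is at distance at least
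$2\varepsilon$ from $R$, add one whose distance lies in
$[2\varepsilon,3\varepsilon)$. Such a vertex exists because the arcs of
$E$ connect $V$ and have length at most $\varepsilon$. At the end, all
distances to $R$ are less than $2\varepsilon$, and distinct points of $R$
are at least $2\varepsilon$ apart.

For $Q\subseteq R\setminus\{r\}$, put
$\psi_Q(v)=\min\{2\varepsilon,\rho(v,R\setminus Q)\}$. Then
$|\nabla_a\psi_Q|\le\nabla_a\bar f$ for all $a\in A$, and so
$(\bar f+\psi_Q)/(2\varepsilon)\in\mathcal P_1$. The floors of these
potentials have distinct restrictions to $R$. Hence $|R|-1\le H$.

Comparing with the law proportional to $2^{-10|y|}$ on $\mathbb Z$, every
integer variable $Y$ satisfies
$\Ent(Y)\le\log_2\frac{1025}{1023}+10\,\Ex|Y|$. This is less than $0.01$
when $\Ex|Y|\le3\varepsilon$. Each point of $R\setminus\{r\}$ is within
$3\varepsilon$ of a point chosen earlier, so
$\Ent(f|_R)\le0.01(|R|-1)$. By \eqref{eq:chain},
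\begin{equation}\label{eq:most}
\sum_{v\notin R}h_v\ge0.99H.
\end{equation}

\smallskip\noindent\emph{Step 2: sixteen copies.}
Apply Lemma~\ref{lem:smooth} to $R$. For $l=1,\ldots,16$, take a copy
$U^l$ of $U$ and a number $t_l$ uniform on $[(l-1)/16,l/16)$, all
independent. Put
\[
g^l=\lfloor\Xi(U^l)+t_l\rfloor,\qquad
b^l=\lfloor\bar f+t_l\rfloor,\qquad
Y^l=g^l-b^l,\qquad B=\sum_lb^l.
\]
All $g^l$ and $b^l$ belong to $\mathcal F$. For $e\in E$, we have
$\nabla_eb^l=1$ exactly when $t_l$ lies in a fixed interval modulo one of
length $p_e$. This happens for at most two indices $l$. Hence $B$ and all
$B-b^l$ lie in $\mathcal P_2$, and
$B+Y^l=(B-b^l)+g^l\in\mathcal P_3$.

Define, pointwise,
\[
M^+=\max(0,Y^1,\ldots,Y^{16}),\qquad M^-=\min(0,Y^1,\ldots,Y^{16}),
\]
and put $M=(M^+,M^-)$. Then $B+M^+$ and $B+M^-$ are integer points of
$\mathcal P_3$. As $B$ is determined by $\mathbf t=(t_1,\ldots,t_{16})$,
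inequality \eqref{eq:idp} gives
\begin{equation}\label{eq:upper}
\Ent(M\mid\mathbf t)\le6H.
\end{equation}

\smallskip\noindent\emph{Step 3: a lower bound on the entropy.}
Fix $v\notin R$, and let $W_v=(t_l,U^l_{<v})_{l\le16}$. Given $W_v$, the
variables $Y^l(v)$ satisfy the hypotheses of Lemma~\ref{lem:gilmer}. Let
$\pi_l$ be the conditional probability that $Y^l(v)\ne0$, and let
$\eta_l$ be the entropy of its conditional law. The pair
$(\pi_l,\eta_l)$ depends only on $(t_l,U^l_{<v})$, so these pairs are
independent. The average of the laws of the $t_l$ is uniform on $[0,1)$.
Therefore $\sum_l\Ex\eta_l=16h_v$.

For uniform $t$, we have
$\Ex|\lfloor y+t\rfloor-\lfloor y'+t\rfloor|=|y-y'|$. Choose $u\in R$
with $\rho(u,v)<2\varepsilon$. Since $\Xi(u)=\bar f(u)$,
Lemma~\ref{lem:smooth}(i) gives
\[
\sum_l\Ex\pi_l\le16\,\Ex|\Xi(v)-\bar f(v)|
\le32\,\rho(u,v)\le64\varepsilon.
\]
By Markov's inequality, each $l$ is good with probability at least
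$1-12800\varepsilon=0.872$. This event is independent of $\eta_l$. So
Lemma~\ref{lem:gilmer} yields
\[
\Ent(M(v)\mid W_v)\ge\tfrac12\cdot0.872\cdot16\,h_v\ge6.9\,h_v.
\]
Finally, $W_v$ determines $\mathbf t$ and the values of $M$ on $R$ and at
the vertices preceding $v$. The chain rule and \eqref{eq:most} give
\[
\Ent(M\mid\mathbf t)\ge\sum_{v\notin R}\Ent(M(v)\mid W_v)
\ge6.9\cdot0.99\,H>6H,
\]
contradicting \eqref{eq:upper}.
\end{proof}

\begin{example}\label{ex:fano}
The constant cannot be replaced by $1/2$. Let $V$ consist of $r$ and of
the points and lines of the Fano plane. Let $E=A$ contain an arc $(a,r)$
for each point $a$, an arc $(r,b)$ for each line $b$, and an arc $(a,b)$
for each incident pair. The supports of the potentials in $\mathcal F$
are exactly the stable sets of the incidence graph. Counted by their
number of points, there are
\[
128+112+84+63+42+21+7+1=458
\]
of them. Deleting any vertex and its neighbours leaves $K_4$ with each
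edge subdivided, which has $64+32+12+4+1=113$ stable sets. Hence
$\max_ep_e=226/458<1/2$.
\end{example}

\section{Combinatorial applications}\label{sec:appl}

\subsection{Maximum 2-regular subgraphs}

The longest cycles of a connected graph need not have a common vertex, as
the Petersen graph shows. For unions of disjoint cycles, a common vertex
can be found on every cycle.

\begin{corollary}\label{cor:fvs}
Let $G$ be an undirected graph, and let $c_v>0$ for all $v$. The vertices
common to all $2$-regular subgraphs $X$ that maximize $c(V(X))$ form a
feedback vertex set of $G$.
\end{corollary}

\begin{proof}
Take $\lambda_v=\exp(\beta c_v)$. As $\beta\to\infty$, the random cycle
subgraph tends to a uniformly chosen optimal one. If some optimal
subgraph misses $v$, then $o_v$ stays bounded, so $1+2o_v\le\lambda_v$
for large $\beta$. By Theorem~\ref{th:trans}(ii), no cycle consists of
such vertices only.
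\end{proof}

\begin{example}
Subdivide once each of the three edges joining the two triangles of a
prism. Give weight one to the three new vertices and weight zero to the
others. A cycle subgraph crosses the cut between the triangles an even
number of times, so the optimum is two. The three cycles that come from
the quadrilateral faces are optimal, and no vertex lies on all of them.
Thus strict positivity is needed in Corollary~\ref{cor:fvs}. By
\cite[Proposition~2.1]{BM}, it also follows that the convex hull of the
vertex sets of the cycle subgraphs of this graph is not a truncated cone.
\end{example}

\subsection{Bipartite perfect matchings}

\begin{corollary}\label{cor:pm}
Let $G$ be a simple bipartite graph with at least two perfect matchings.
\begin{enumerate}
\item[(i)] Every perfect matching has an edge that lies in at most half
of the perfect matchings.
\item[(ii)] There are a vertex $v$ and a set $S$ of its neighbours such
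that the proportion of perfect matchings that match $v$ into $S$ lies in
$[\frac13,\frac23]$.
\end{enumerate}
Both statements are best possible.
\end{corollary}

\begin{proof}
Let $M$ be a perfect matching. Direct all edges from one side to the
other, and contract $M$. The map $M'\mapsto M'\setminus M$ is a bijection
from the perfect matchings of $G$ onto the cycle subgraphs of the
resulting digraph. The vertex $e\in M$ is covered exactly when
$e\notin M'$. So (i) follows from Theorem~\ref{th:major}.

Edges that lie in more than half of the perfect matchings are pairwise
disjoint, so by (i) they miss some vertex $v$. If an edge at $v$ has
probability at least $1/3$, let $S$ consist of its other end. Otherwise,
add neighbours to $S$ until their total probability reaches $1/3$. This
proves (ii). An even cycle shows that (i) is tight, and $K_{3,3}$ shows
that (ii) is tight.
\end{proof}

An answer to the question ``is $v$ matched into $S$?'' amounts to
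deleting edges at $v$. Hence a hidden perfect matching of a known
bipartite graph with $N$ perfect matchings can be identified with at most
$\log_{3/2}N$ such questions. At least $\log_2N$ are needed in the worst
case.

\subsection{Binary circulations and bipartite factors}

The circulation cone is a network cone. So are the cones of \cite{BM} for
cycle subdigraphs, bipartite matchings and interval hypergraphs. For the
first, split each vertex into an arc. For the second, route flow from a
hub through one side, then the other, and back to the hub. For the third,
take a directed path whose arcs are the vertices, and add one return arc
for each interval. Theorem~\ref{th:network} applies to all of them.

\begin{corollary}
Every digraph with a cycle has an arc that lies in at least $1/20$ of its
binary circulations. If a bipartite graph has at least two spanning
subgraphs with prescribed degrees and $M$ is one of them, then there is
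an edge on which at least $1/20$ of them disagree with $M$.
\end{corollary}

\begin{proof}
The first assertion is Theorem~\ref{th:network} with $E$ equal to the set
of all arcs. For the second, direct the edges of $M$ from the first side
to the second, and all other edges in the opposite direction. The binary
circulations are then the symmetric differences of $M$ with the subgraphs
in question.
\end{proof}

\subsection{Closures and central elements}

The closure cone of \cite{BM} is a tension cone in which $E$ is a star
centred at $r$. More general sets $E$ give the theorem of Linial and Saks
\cite{LS}, with a much weaker constant than theirs.

Let $\theta=\frac12\cdot10^{-5}$, and suppose that each element of a
nonempty poset lies in at most a fraction $\theta$, or at least a
fraction $1-\theta$, of its ideals. The elements of the second kind form
an ideal $L$. Let $E$ consist of the arcs $(u,r)$ for $u\in L$, the arcs
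$(r,v)$ for $v\notin L$, and the arcs $(u,v)$ for $u<v$ with $u\in L$ and
$v\notin L$. To obtain $A$, add the arcs $(v,u)$ for all other pairs
$u<v$. The members of $\mathcal F$ are the vectors $\chi_J-\chi_L$, where
$J$ ranges over the ideals. All marginals are at most $2\theta$, which
contradicts Theorem~\ref{th:tension}.

In this special case all potentials lie between $-1$ and $1$. In
Theorem~\ref{th:tension} their range may grow with the graph, which is
why its proof needs the net and Lemma~\ref{lem:smooth}.

\section{Concluding remarks}\label{sec:concl}

For cycle subgraphs, the existence of a common optimal vertex is the
limit of an inequality that holds for all weights at least one, and the
other end of this inequality is Frankl's constant. An absolute constant
persists for the $0$-$1$ points of nonzero network cones and of nonzero
tension cones with connected coordinates. The constants $1/20$ and
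$10^{-5}$ have not been optimized.

The main problem left open is whether an absolute constant exists for
every nonzero cone with an integral truncation. We have not proved this
even for the cones $\{x\ge0:Bx=0\}$ with $B$ totally unimodular.
Theorems~\ref{th:network} and~\ref{th:tension} cover the graphic and
cographic pieces of Seymour's decomposition \cite{Sey}, but we do not
know how to combine them. Another special case would say that every
perfect graph with at least one vertex has a clique meeting a fixed
proportion of its stable sets. It is also natural to ask whether $1/2$ is
the right constant in Theorem~\ref{th:network}, and whether
Corollary~\ref{cor:pm} holds for nonbipartite graphs.

\end{document}
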